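\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dn}{\partial_\nu}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Superexponential boundary sampled-data feedback stabilization for parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We construct a sampled-data boundary feedback under which an equilibrium of a semilinear parabolic equation, in a smooth bounded domain of dimension $d\ge2$, attracts nearby solutions faster than any exponential. The sampling period $T$ is arbitrary, and the feedback is one compact linear operator, acting on the current sample in $C(\bar\Omega)$. The $C^1$ nonlinearity is assumed to differ from its linearization by a term of order $p>1$. For any open control region the decay is $\exp(-\mu t^{5/3})$. It is $\exp(-\mu t^3)$ if the region observes the wave equation, or if the boundary is connected and both the boundary and the linearized potential are analytic. For the linearized equation controlled on the whole boundary, every $\mu<4\pi^2/(3L^2T^2)$ is reached, where $L$ is the length of the longest segment in $\bar\Omega$. In a ball with constant potential, no sampled-data control can improve the exponent $3$ or this constant.
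\end{abstract}

\noindent{\bf Keywords:} Parabolic equations; sampled-data control; boundary feedback; superexponential decay

\section{Introduction}

Consider the controlled parabolic equation
\begin{equation}\label{eq}
\left\{\begin{array}{l}
y_t=\Delta y+f(x,y)\quad\text{in }(0,\infty)\times\Omega,\\
y=u\ \text{ on }(0,\infty)\times\Gamma_1,\qquad y=0\ \text{ on }(0,\infty)\times\Gamma_2,\\
y(0)=y_0\quad\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with smooth boundary, $\Gamma_1\subset\partial\Omega$ is nonempty and relatively open, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$ may be empty. Let $y_e\in C^2(\bar\Omega)$ be an equilibrium, that is, $\Delta y_e+f(x,y_e)=0$ in $\Omega$ and $y_e=0$ on $\Gamma_2$. We ask how fast $y_e$ can be approached under a control
\begin{equation}\label{law}
u(t)=y_e+\sum_{n=0}^\infty\chi_{(nT,(n+1)T]}(t)\,F\big(y(nT)-y_e\big),
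\end{equation}
where the sampling period $T>0$ is prescribed and $F$ is a fixed linear operator.

In continuous time, boundary stabilization of parabolic equations goes back to Triggiani \cite{Tr}, and explicit finite-dimensional controllers were found by Barbu \cite{Ba} and Munteanu \cite{Mu}. Later work concerns the speed of stabilization. Coron and Nguyen \cite{CN} obtained finite-time stabilization in one dimension by time-varying feedback. Xiang, Xiao and Zhang \cite{XXZ1,XXZ2} estimated the cost of a prescribed exponential rate, for internal and for one-dimensional boundary control. These controllers are updated continuously.

For sampled-data control, one-dimensional equations with sufficiently short sampling intervals are treated in \cite{FB,KK,KF}, and singularly perturbed systems in \cite{WF}. Liu, Lin and Wang \cite{LLW} allow any period and any exponential rate for heat equations with internal control. The work closest to ours is that of Liu \cite{Liu}. His main theorem gives, for each $T$ and each rate $\mu$, a finite-dimensional $F$ for which \eqref{eq}--\eqref{law} decays locally like $e^{-\mu t}$ in $H^{1/2-\varepsilon}(\Omega)$, provided that $f$ grows like a power smaller than $(d+1+2\varepsilon)/(d-1+2\varepsilon)$. In all these sampled-data results the decay is exponential, and a larger rate calls for a new feedback.

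This work improves the theorem of \cite{Liu} in three respects, for nonlinearities which differ from their linearization by a term of order $p>1$. First, a single $F$ gives local decay like $e^{-\mu t^\beta}$, for any $T$ and in any dimension $d\ge2$. We obtain $\beta=5/3$ for arbitrary $\Gamma_1$, and $\beta=3$ under either the geometric condition (G) or the analyticity condition (A) of Section 2.1. Second, we locate the limit imposed by sampling. For the linearized equation in a ball with constant potential, $\beta=3$ is optimal for every $\Gamma_1$, and we find the optimal constant when $\Gamma_1=\partial\Omega$. Third, no growth condition is needed for continuous initial data. For data in $H^{1/2-\varepsilon}(\Omega)$, with the feedback switched on at time $T$, all powers smaller than $(d+3+2\varepsilon)/(d-1+2\varepsilon)$ are allowed.

Our feedback is less explicit than that of \cite{Liu}. It uses boundary values of the sample, so it acts on $C(\bar\Omega)$ and not on $L^2(\Omega)$. It is also given by an infinite series. This is unavoidable for $\beta=3$, since a linear feedback of finite rank cannot give $\beta>1+2/d$. The partial sums of the series do give every exponential rate. We do not know whether $5/3$ is optimal for general $\Gamma_1$.

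The proof starts from the moment method of Fattorini and Russell \cite{FR}. We solve the discrete moment problem by assigning different spectral windows to different sampling intervals. Observation of spectral windows is a known tool \cite{RTTT,Mi,Xu}, and the role of the longest segment is analogous to that of the longest ray in \cite{GSW}. The resulting controls are superposed as in the system level approach of \cite{WMD}. That approach needs a controller with memory. We avoid this by writing the memory into small boundary profiles, from which it is read at the next sampling time.

Section 2 contains the construction of the feedback, the result for the linearized equation and the lower bounds. The main theorem, on the semilinear equation, is stated and proved in Section 3.

\section{Stabilization of the linearized equation}

\subsection{Notation and well-posedness}

Throughout, $f$ and $f_y$ are continuous on $\bar\Omega\times\mathbb R$. Put $a=f_y(\cdot,y_e)$ and $A=-\Delta-a$, with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, and $\{\phi_j\}$ a corresponding real orthonormal basis. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|_1$ for the norm of $L^1(\Gamma_1)$. The spaces of states and controls are
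$$X=C(\bar\Omega),\qquad U=\{u\in C(\partial\Omega):u=0\text{ on }\Gamma_2\},$$
with supremum norms $\|\cdot\|_\infty$ and $|\cdot|_\infty$. Constants $C,c,r>0$ may change from line to line and may depend on $T$. By Weyl's law and elliptic regularity,
\begin{equation}\label{weyl}
cj^{2/d}-C\le\lambda_j\le Cj^{2/d},\qquad\|\phi_j\|_{C^1(\bar\Omega)}\le Cj^r .
\end{equation}
For $0<t\le T$, $1\le q\le q'\le\infty$ and $0\le s<1/2$, we have the standard bounds
\begin{equation}\label{smooth}
\|e^{-tA}\|_{L^q\to L^{q'}}\le Ct^{-\frac d2(\frac1q-\frac1{q'})},\qquad
\|e^{-tA}\|_{H^s\to H^s}+t^{s/2}\|e^{-tA}\|_{L^2\to H^s}\le C .
\end{equation}
The range of $e^{-tA}$ consists of continuous functions vanishing on $\partial\Omega$.

Let $Hu$ be the harmonic extension of $u$. The solution of $z_t=\Delta z+az$ with zero initial value and time-independent boundary value $u$ is
$$B(t)u=Hu-e^{-tA}Hu+\int_0^te^{-\tau A}(aHu)\,d\tau .$$
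For $u\in U$ and $0<t\le T$, this function belongs to $X$ and has trace $u$. The maximum principle and the boundedness of $H:L^2(\partial\Omega)\to H^{1/2}(\Omega)$ give
\begin{equation}\label{Bbound}
\|B(t)u\|_\infty\le C|u|_\infty,\qquad\|B(t)u\|_{H^s}\le C\|u\|_{L^2(\Gamma_1)} .
\end{equation}

\begin{definition}
The solution of the linearized equation with initial value $z_0$ and held controls $u_0,u_1,\dots$ is defined, interval after interval, by
\begin{equation}\label{mild}
z(nT+t)=e^{-tA}z_n+B(t)u_n,\qquad0<t\le T,\quad z_n:=z(nT).
\end{equation}
For an equation with a source term $G$, we add $\int_0^te^{-(t-\tau)A}G(nT+\tau)\,d\tau$ to the right-hand side.
\end{definition}

With $S=e^{-TA}$ and $B=B(T)$ we have $z_{n+1}=Sz_n+Bu_n$. In particular, $z_{n+1}$ lies in $X$ and has trace $u_n$. Green's formula gives
\begin{equation}\label{green}
\langle Bu,\phi_j\rangle=-\omega_jb_j(u),\qquad\omega_j=\int_0^Te^{-\lambda_jt}dt,\qquad b_j(u)=\int_{\Gamma_1}u\,\dn\phi_j .
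\end{equation}

We shall use the following two conditions.
\begin{itemize}
\item[(G)] There are $\tau,C>0$ such that all finite-energy solutions of $w_{tt}=\Delta w$, $w|_{\partial\Omega}=0$, satisfy $\|\nabla w(0)\|^2+\|w_t(0)\|^2\le C\int_0^\tau\int_{\Gamma_1}|\dn w|^2$.
\item[(A)] $\partial\Omega$ is connected and real analytic, and $a$ is real analytic near $\bar\Omega$.
\end{itemize}
Condition (G) holds if $\Gamma_1$ contains $\{x\in\partial\Omega:(x-x_0)\cdot\nu>0\}$ for some $x_0$ \cite{Li}, and also under the geometric control condition of \cite{BLR}. Let $L$ be the maximal length of a segment contained in $\bar\Omega$. We treat three cases together:
\begin{itemize}
\item[(I)] $\Gamma_1$ is arbitrary, $\beta=5/3$ and $\kappa_*>0$;
\item[(II)] (G) or (A) holds, $\beta=3$ and $\kappa_*>0$;
\item[(III)] $\Gamma_1=\partial\Omega$, $\beta=3$ and $\kappa_*=4\pi^2/(3L^2T^2)$.
\end{itemize}
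In cases (I) and (II), $\kappa_*$ is a constant depending on $\Omega,\Gamma_1,a,T$, which is fixed in the proof of Lemma \ref{moment}. We often use that a factor $e^{o(t^\beta)}$, or a bounded delay, in an estimate by $e^{-\kappa t^\beta}$ can be absorbed by lowering $\kappa$ slightly. By convexity,
\begin{equation}\label{convex}
(t+t')^\beta\le\vartheta^{1-\beta}t^\beta+(1-\vartheta)^{1-\beta}t'^\beta,\qquad t,t'\ge0,\quad0<\vartheta<1 .
\end{equation}

\subsection{Observation of spectral windows}

In a smooth bounded domain, the heat equation with a bounded potential can be driven to zero in any time $\tau\le T$ by a control supported in a given ball, with $L^2$ cost at most $Ce^{C/\tau}$ \cite{FI,FZ}. Apply this in a domain obtained by enlarging $\Omega$ across $\Gamma_1$, with the ball in the added part, and take the trace of the solution on $\Gamma_1$. This gives a boundary null control with a cost of the same form. By duality,
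\begin{equation}\label{obs}
\|e^{-\tau A}\phi\|^2\le Ce^{C/\tau}\int_0^\tau\int_{\Gamma_1}|\dn e^{-tA}\phi|^2,\qquad0<\tau\le T .
\end{equation}
In particular, no eigenfunction has a normal derivative vanishing on $\Gamma_1$.

For an interval $I$, let $V(I)=\mathrm{span}\{\phi_j:\lambda_j\in I\}$.

\begin{lemma}\label{window}
{\rm(a)} Let $d_0=T^{-1}\log(3/2)$. There is $C_1>0$ such that, for every large $\lambda$, there is an integer $m\le C_1\sqrt\lambda$ with
\begin{equation}\label{wa}
\|\phi\|\le e^{C_1\sqrt\lambda}\sum_{l=0}^m|\dn e^{lT(A-\lambda)}\phi|_1,\qquad\phi\in V([\lambda-d_0,\lambda+d_0]).
\end{equation}
{\rm(b)} In cases {\rm(II)} and {\rm(III)} there are $\gamma,\theta>0$ such that, for every large $\sigma$,
\begin{equation}\label{wb}
\|\phi\|\le e^{\theta\sigma}|\dn\phi|_1,\qquad\phi\in V([(\sigma-\gamma/2)^2,(\sigma+\gamma/2)^2]).
\end{equation}
In case {\rm(III)}, any $\gamma<2\pi/L$ and any $\theta>0$ may be taken.
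\end{lemma}

\begin{proof}
Let $\|\phi\|=1$.

(a) On the window, $D=e^{T(A-\lambda)}-\mathrm{Id}$ has norm at most $1/2$. Fix any $m$, and let $\Sigma$ be the sum in \eqref{wa}. Then $|\dn D^l\phi|_1\le2^l\Sigma$ for $l\le m$, while \eqref{weyl} gives $|\dn D^l\phi|_1\le C\lambda^r2^{-l}$ for all $l$. For $0\le t\le T$,
$$e^{-t(A-\lambda)}\phi=\sum_{l\ge0}\binom{-t/T}{l}D^l\phi,\qquad\Big|\binom{-t/T}{l}\Big|\le1 .$$
Hence $|\dn e^{-tA}\phi|_1\le2^{m+1}\Sigma+C\lambda^r2^{-m}$. Also $|\dn e^{-tA}\phi|_\infty\le C\lambda^r$. Thus \eqref{obs}, with $\tau=\lambda^{-1/2}$, gives
$$1\le e^{C_0\sqrt\lambda}(2^m\Sigma+2^{-m}),$$
where $C_0$ does not depend on $m$. The least $m$ with $2^m\ge2e^{C_0\sqrt\lambda}$ yields \eqref{wa}.

(b) Put $h=-\Delta\phi-\sigma^2\phi$. Since $h=(A-\sigma^2)\phi+a\phi$ and $\|\nabla\phi\|^2=\sigma^2+\langle h,\phi\rangle$,
\begin{equation}\label{quasi}
\|h\|\le\gamma\sigma+C,\qquad\big|\,\|\nabla\phi\|-\sigma\big|\le C .
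\end{equation}

\emph{Case {\rm(III)}.} Fix $L'\in(L,2\pi/\gamma)$. By compactness, there is $\eta>0$ such that the closed $2\eta$-neighbourhood of $\Omega$ contains no segment longer than $L'$. We first show that, for smooth $v$ supported in the $\eta$-neighbourhood of $\Omega$,
\begin{equation}\label{chord}
\|(\Delta+\sigma^2)v\|\ge\frac{2\pi}{L'}\|\nabla v\|-C\|v\|,
\end{equation}
with norms in $L^2(\mathbb R^d)$ and $C$ independent of $\sigma$. Take a smooth $\Theta$ supported in $\{|x|<\eta\}$, with $\|\Theta\|=1$, and set
$$w(x,\xi)=(2\pi)^{-d/2}\int v(x')\Theta(x'-x)e^{-\mathrm i\xi\cdot x'}dx' .$$
The map $v\mapsto w$ is an isometry into $L^2(\mathbb R^{2d})$ and turns $\nabla$ into $\nabla_x+\mathrm i\xi$. Moreover, $\|\nabla_xw\|+\|\Delta_xw\|\le C\|v\|$. Therefore
$$\|(\Delta+\sigma^2)v\|\ge\|(2\mathrm i\xi\cdot\nabla_x+\sigma^2-|\xi|^2)w\|-C\|v\|,\qquad\big\||\xi|w\big\|\ge\|\nabla v\|-C\|v\| .$$
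Fix $\xi\ne0$. On each line parallel to $\xi$, the set where $w(\cdot,\xi)\ne0$ consists of intervals of length at most $L'$. On such an interval, multiplication by a function of modulus one removes the term $\sigma^2-|\xi|^2$, and Wirtinger's inequality applies. After integration over the lines and over $\xi$,
$$\|(2\mathrm i\xi\cdot\nabla_x+\sigma^2-|\xi|^2)w\|\ge\frac{2\pi}{L'}\big\||\xi|w\big\| .$$
This proves \eqref{chord}.

Now suppose that $|\dn\phi|_1\le\sigma^{-d}$. Extend $\phi$ and $h$ by zero. Then $-(\Delta+\sigma^2)\phi$ is the sum of $h$ and the surface measure with density $\dn\phi$. Let $v$ be the mollification of $\phi$ at scale $\sigma^{-2}$. The mollifier has $L^2$ norm $C\sigma^d$, so \eqref{quasi} gives
$$\|v-\phi\|\le C/\sigma,\qquad\|(\Delta+\sigma^2)v\|\le\gamma\sigma+C .$$
Testing with $v$, we get $\|\nabla v\|\ge\sigma-C$. For large $\sigma$ this contradicts \eqref{chord}. Thus
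\begin{equation}\label{full}
\|\dn\phi\|_{L^1(\partial\Omega)}\ge\sigma^{-d},
\end{equation}
which implies \eqref{wb} for every $\theta>0$.

\emph{Condition {\rm(G)}.} The function $w=\cos(\sigma t)\phi$ solves $w_{tt}-\Delta w=\cos(\sigma t)h$. The solution with the same source and zero Cauchy and Dirichlet data has a normal derivative bounded by $C\|h\|$ in $L^2((0,\tau)\times\partial\Omega)$ \cite{Li}. Applying (G) to the difference gives
$$\|\nabla\phi\|\le C_G\big(\|\dn\phi\|_{L^2(\Gamma_1)}+\|h\|\big),$$
with $C_G$ independent of $\sigma$ and $\gamma$. If $\gamma<1/C_G$, then \eqref{quasi} gives $\|\dn\phi\|_{L^2(\Gamma_1)}\ge1$ for large $\sigma$. Since $|\dn\phi|_\infty\le C\sigma^r$, \eqref{wb} follows.

\emph{Condition {\rm(A)}.} Take $\gamma<2\pi/L$. The function $W(\cdot,\tau)=e^{\tau\sqrt A}\phi$ solves $W_{\tau\tau}+\Delta W+aW=0$ in $\Omega\times(-1,1)$, vanishes on the lateral boundary, and has $L^2$ norm at most $Ce^\sigma$. Analytic regularity up to the boundary \cite{MN} gives $|\partial^\alpha\phi|\le C^{|\alpha|+1}|\alpha|!\,e^\sigma$ on $\bar\Omega$.

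We now use propagation of smallness, as in \cite[Theorem 4]{AEWZ}. If $|\partial^\alpha v|\le KC^{|\alpha|}|\alpha|!$ on a ball, and $E$ is a set of positive measure in the concentric ball of half the radius, then $|v|\le C'K^{1-\vartheta}\|v\|_{L^1(E)}^\vartheta$ on the smaller ball. Here $C'$ and $\vartheta\in(0,1)$ are independent of $v$ and $K$. Apply this to $\dn\phi$ along a finite chain of analytic charts which starts in $\Gamma_1$ and covers $\partial\Omega$. For some $\vartheta\in(0,1)$, we obtain $|\dn\phi|_\infty\le Ce^{(1-\vartheta)\sigma}|\dn\phi|_1^\vartheta$. Together with \eqref{full}, this gives \eqref{wb}.
\end{proof}

\subsection{Construction of the feedback}

We begin with the boundary profiles that will carry the memory. Choose pairwise disjoint nonempty open sets $O_{i,k}\subset\Gamma_1$, $i,k\ge1$, which shrink to a single point as $i+k\to\infty$. Since $d\ge2$, each $C_c(O_{i,k})$ is infinite-dimensional. Hence it contains a function $E_{i,k}$ such that $b_j(E_{i,k})=0$ for $j\le i+k$ and $E_{i,k}(x_{i,k})=|E_{i,k}|_\infty=1$ at some point $x_{i,k}$. Taking the sets small enough, we have by \eqref{Bbound} and \eqref{green}
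\begin{equation}\label{slots}
\|BE_{i,k}\|\le e^{-(i+k)^4},\qquad\langle BE_{i,k},\phi_j\rangle=0\quad\text{for }j\le i+k .
\end{equation}

Let $U_0$ be the subspace of functions in $U$ that vanish at all the points $x_{i,k}$. The closure of this set of points has measure zero. Thus the functional $u\mapsto\int_{\Gamma_1}uv$ has norm $|v|_1$ on $U_0$, for every $v\in L^1(\Gamma_1)$. It follows that an inequality
$$\|\phi\|\le K\sum_{l=0}^m|\dn e^{lT(A-\lambda)}\phi|_1\quad\text{on }V(I)$$
provides, for each $i$ with $\lambda_i\in I$, functions $h_0,\dots,h_m\in U_0$ such that
\begin{equation}\label{dual}
|h_l|_\infty\le2K,\qquad\sum_{l=0}^me^{lT(\lambda_j-\lambda)}b_j(h_l)=\delta_{ij}\quad\text{whenever }\lambda_j\in I .
\end{equation}
Indeed, as the $h_l$ range over the ball of radius $2K$, the vectors of these sums form a convex set in a Euclidean space. Its support function is at least $2$ on unit vectors, so it contains the open ball of radius $2$.

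For a sequence $v=(v_k)_{k\ge0}$ in $U_0$, define the moments
$$\cM_j(v)=\sum_{k\ge0}e^{kT\lambda_j}b_j(v_k).$$

\begin{lemma}\label{moment}
In each of the cases {\rm(I)--(III)}, for every $\kappa\in(0,\kappa_*)$ there are sequences $\xi^i$ in $U_0$, $i\ge1$, such that
$$\cM_j(\xi^i)=\delta_{ij}\quad(i,j\ge1),\qquad|\xi^i_k|_\infty\le Ci^{-4}e^{-\kappa(kT)^\beta}\quad(i\ge1,\ k\ge0).$$
\end{lemma}

\begin{proof}
Let $\psi(t)=\kappa_0t^\beta$, with $\kappa_0$ chosen below, and $\Psi(\lambda)=\sup_{t\ge0}(\lambda t-\psi(t))$. We first construct, for all large $i$, finite sequences $v^i$ in $U_0$ with
\begin{equation}\label{approx}
|v^i_k|_\infty\le Ce^{-\psi(kT)+Ck},\qquad\sum_{\lambda_j>0}\big|e^{-\Psi(\lambda_j)}\cM_j(v^i)-\delta_{ij}\big|\le\frac12,
\end{equation}
where $C$ is independent of $i$.

{\bf Step 1. Proof of \eqref{approx} for $\beta=3$.} With $\gamma,\theta$ from Lemma \ref{window}(b), choose $\gamma_0\in(0,\gamma)$ such that
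\begin{equation}\label{margin}
\theta<\frac{T(\gamma^2-\gamma_0^2)}{4\gamma_0},
\end{equation}
and put $\kappa_0=\gamma_0^2/(3T^2)$. In case (II) we define $\kappa_*=\kappa_0$. In case (III), any $\gamma_0<2\pi/L$ can be used, so we may take $\kappa_0\in(\kappa,\kappa_*)$. Here $\Psi(\lambda)=2T\lambda^{3/2}/(3\gamma_0)$ for $\lambda\ge0$.

Given $i$, choose an integer $k$ such that $\sigma=k\gamma_0$ satisfies $|\sqrt{\lambda_i}-\sigma|\le\gamma_0/2$. Let $h_0$ be given by \eqref{wb} and \eqref{dual}, with $m=0$. The only nonzero term of $v^i$ is $v^i_k=e^{\Psi(\lambda_i)-kT\lambda_i}h_0$. Put
$$Q(\lambda)=\Psi(\lambda)-kT\lambda+\psi(kT)=\frac T{3\gamma_0}(\sqrt\lambda-\sigma)^2(2\sqrt\lambda+\sigma).$$
Then $Q(\lambda_i)\le T\gamma_0\sigma/4+C$, which gives the first bound in \eqref{approx}. Moreover,
$$e^{-\Psi(\lambda_j)}\cM_j(v^i)=e^{Q(\lambda_i)-Q(\lambda_j)}b_j(h_0).$$
This equals $\delta_{ij}$ if $|\sqrt{\lambda_j}-\sigma|\le\gamma/2$. For the other $j$, we have $Q(\lambda_j)\ge T\gamma^2\sigma/(4\gamma_0)-C$, because $Q$ decreases on $[0,\sigma^2]$ and increases afterwards. If $\sqrt{\lambda_j}>2\sigma$, we also have $Q(\lambda_j)\ge c\lambda_j^{3/2}$. By \eqref{weyl}, the sum in \eqref{approx} is at most
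$$C\sigma^r\exp\Big(\theta\sigma-\frac{T(\gamma^2-\gamma_0^2)}{4\gamma_0}\sigma\Big)+Ce^{C\sigma}\sum_{\lambda_j>4\sigma^2}j^re^{-c\lambda_j^{3/2}} .$$
By \eqref{margin}, this tends to zero as $i\to\infty$.

{\bf Step 2. Proof of \eqref{approx} for $\beta=5/3$.} Now $\Psi(\lambda)=K\lambda^{5/2}$ for $\lambda\ge0$, and $K\to\infty$ as $\kappa_0\to0$. Put $\lambda=\lambda_i$, $t_*=\Psi'(\lambda)=\frac52K\lambda^{3/2}$ and $k=\lfloor t_*/T\rfloor$. Let $h_0,\dots,h_m$ be given by \eqref{wa} and \eqref{dual}. The nonzero terms of $v^i$ are
$$v^i_{k+l}=e^{\Psi(\lambda)-(k+l)T\lambda}h_l,\qquad0\le l\le m .$$
Each time $t=(k+l)T$ satisfies $|t-t_*|\le C_2\sqrt\lambda$, with $C_2$ independent of $K$. Since $\psi'(t_*)=\lambda$,
$$\Psi(\lambda)-t\lambda+\psi(t)=\psi(t)-\psi(t_*)-\psi'(t_*)(t-t_*)\le Ct_*^{-1/3}\lambda\le C\sqrt\lambda .$$
As $\sqrt\lambda\le k$ for large $i$, the first bound in \eqref{approx} follows.

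Let $\lambda_j>0$ and $x=|\lambda_j-\lambda|$. If $x\le d_0$, then $e^{-\Psi(\lambda_j)}\cM_j(v^i)=\delta_{ij}$ by \eqref{dual}. In general, Taylor's formula gives
$$\Psi(\lambda_j)-\Psi(\lambda)-t_*(\lambda_j-\lambda)\ge\frac{15}4Kx^2\sqrt\lambda\int_0^1(1-\tau)^{3/2}d\tau=\frac32Kx^2\sqrt\lambda,$$
and so
$$e^{-\Psi(\lambda_j)}|\cM_j(v^i)|\le C\sqrt\lambda\,j^r\exp\Big(\sqrt\lambda\,\big(C_1+C_2x-\tfrac32Kx^2\big)\Big).$$
Fix $\kappa_0$ so small that $C_1+C_2x-\frac32Kx^2\le-1-x$ for all $x\ge d_0$, and define $\kappa_*=\kappa_0$. Since $2\sqrt\lambda(1+x)\ge\sqrt\lambda+\sqrt{\lambda_j}$, the sum in \eqref{approx} is at most $C\sqrt\lambda\,e^{-\sqrt\lambda/2}$. This tends to zero as $i\to\infty$.

{\bf Step 3. The exact moments.} Fix $N$ such that $\lambda_{N+1}>\max\{0,\lambda_N\}$ and \eqref{approx} holds for $i>N$. The matrix $(e^{-\Psi(\lambda_j)}\cM_j(v^i))_{j,i>N}$ differs from the identity by at most $1/2$ in operator norm on $\ell^1$. Consequently, whenever
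$$\|c\|_\Psi:=\sum_{j>N}|c_j|e^{-\Psi(\lambda_j)}<\infty,$$
an $\ell^1$ combination $v$ of the $v^i$ satisfies $\cM_j(v)=c_j$ for $j>N$ and $|v_k|_\infty\le C\|c\|_\Psi e^{-\psi(kT)+Ck}$.

Identify $v$ with the entire function $v(\zeta)=\sum v_k\zeta^k$, so that $\cM_j(v)=b_j(v(e^{T\lambda_j}))$. Let $\Pi(\zeta)=\prod_{j\le N}(1-\zeta e^{-T\lambda_j})$. Then $|\Pi(e^{T\lambda_j})|$ is bounded away from zero for $j>N$. Solve the preceding problem with data $c_j/\Pi(e^{T\lambda_j})$, and multiply the solution by $\Pi$. This delays it by at most $N$ steps. Since $\kappa<\kappa_0$, we obtain a sequence $\xi$ with
\begin{equation}\label{high}
\cM_j(\xi)=0\ \ (j\le N),\qquad\cM_j(\xi)=c_j\ \ (j>N),\qquad|\xi_k|_\infty\le C\|c\|_\Psi e^{-\kappa(kT)^\beta}.
\end{equation}
For $i>N$, take $c_j=\delta_{ij}$ and note that $e^{-\Psi(\lambda_i)}\le Ci^{-4}$.

Finally, let $i\le N$. By \eqref{obs}, the functionals $b_j$ with $\lambda_j=\lambda_i$ are linearly independent on $U_0$. Choose $h\in U_0$ with $b_j(h)=\delta_{ij}$ for these $j$. Multiplying $h$ by a Lagrange polynomial, we get a polynomial $v(\zeta)$ of degree less than $N$ with $\cM_j(v)=\delta_{ij}$ for $j\le N$. Its other moments are $O(j^re^{NT\lambda_j})$, so their $\|\cdot\|_\Psi$ norm is finite. We cancel them by \eqref{high}.
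\end{proof}

From now on, fix $\kappa\in(0,\kappa_*)$ and put $\rho_k=e^{-\kappa(kT)^\beta}$. Note that $\rho_{k+n}\le\rho_k\rho_n$.

\begin{lemma}\label{reference}
There are $u^i_k\in U_0$, $i\ge1$, $k\ge0$, such that the states $z^i_0=\phi_i$, $z^i_{k+1}=Sz^i_k+Bu^i_k$ satisfy
\begin{equation}\label{ref}
|u^i_k|_\infty+\|z^i_{k+1}\|_\infty\le Ci^{-4}2^{-k}\rho_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa<\kappa_1<\kappa_2<\kappa_*$ and $\psi(t)=\kappa_1t^\beta$. Take $\xi^i$ from Lemma \ref{moment} with the constant $\kappa_2$, and put $u^i=\xi^i/(\omega_ie^{T\lambda_i})$. These denominators are bounded away from zero, so $|u^i_k|_\infty\le Ci^{-4}2^{-k}e^{-\psi(kT)}$. By \eqref{green} and the moment identities, for $n\ge1$,
\begin{align*}
\langle z^i_n,\phi_j\rangle&=e^{-nT\lambda_j}\delta_{ij}-\omega_j\sum_{k<n}e^{(k+1-n)T\lambda_j}b_j(u^i_k)\\
&=\omega_j\sum_{k\ge n}e^{(k+1-n)T\lambda_j}b_j(u^i_k).
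\end{align*}
Put $\ell=\psi'(nT)$. We use the first expression if $\lambda_j>\ell$, and the second if $\lambda_j\le\ell$. In either case, by convexity of $\psi$, each index $k$ in the sum satisfies
$$(k+1-n)T\lambda_j-\psi(kT)\le(k+1-n)T\ell-\psi(kT)\le T\ell-\psi(nT).$$
If $\lambda_i>\ell$, then $nT\ell=\beta\psi(nT)$ gives
$$e^{-nT\lambda_i}\le e^{-\psi(nT)}e^{-(1-1/\beta)T\lambda_i}\le Ci^{-4}e^{-\psi(nT)}.$$
Thus $|\langle z^i_n,\phi_j\rangle|\le Ci^{-4}j^re^{T\ell-\psi(nT)}$ for all $j$. Multiply by $e^{-T\lambda_j}\|\phi_j\|_\infty$ and sum over $j$ to get $\|Sz^i_n\|_\infty\le Ci^{-4}e^{T\ell-\psi(nT)}$. We also have $\|Sz^i_0\|_\infty\le Ci^{-4}$. Since $\ell=O(n^{\beta-1})$ and $\kappa<\kappa_1$, \eqref{ref} follows from \eqref{Bbound}.
\end{proof}

We can now define the feedback. For $i\ge1$ and $k\ge0$, put $\alpha_{i,k}=\rho_k\,i^{-k/(k+1)}$. Then
\begin{equation}\label{alpha}
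\alpha_{i,0}=1,\qquad\rho_k/i\le\alpha_{i,k}\le\rho_k,\qquad\alpha_{i,k+n}\le\rho_n\alpha_{i,k},\qquad\lim_{i+k\to\infty}\frac{\alpha_{i,k+1}}{\alpha_{i,k}}=0 .
\end{equation}
For $z\in X$, define successively
$$c_{i,k}(z)=\frac{z(x_{i,k})}{\alpha_{i,k}}\ \ (k\ge1),\qquad Rz=z-\sum_{i,k\ge1}c_{i,k}(z)z^i_k,\qquad c_{i,0}(z)=\langle Rz,\phi_i\rangle,$$
and
\begin{equation}\label{F}
Fz=\sum_{i\ge1,\,k\ge0}c_{i,k}(z)\big(u^i_k+\alpha_{i,k+1}E_{i,k+1}\big).
\end{equation}
By \eqref{ref} and \eqref{alpha},
\begin{equation}\label{summable}
\sum_{i,k\ge1}\frac{\|z^i_k\|_\infty}{\alpha_{i,k}}+\sum_{i\ge1,\,k\ge0}\frac{|u^i_k|_\infty}{\alpha_{i,k}}<\infty .
\end{equation}
Hence $R$ is bounded on $X$, and
$$\cN(z):=\sup_{i\ge1,\,k\ge0}\alpha_{i,k}|c_{i,k}(z)|\le C\|z\|_\infty .$$
The functions $E_{i,k}$ have disjoint supports. Therefore \eqref{summable} and the limit in \eqref{alpha} show that the series \eqref{F} converges in operator norm. Thus $F:X\to U$ is linear and compact, and $|Fz|_\infty\le C\cN(z)$.

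\begin{remark}
The definitions give $z=\sum_{i\ge1,k\ge0}c_{i,k}(z)z^i_k$ in $L^2(\Omega)$. The first part of \eqref{F} moves each of these components one step along its trajectory. The second part records the coefficient at the point $x_{i,k+1}$. The recording disturbs the state, but by \eqref{slots} the disturbance is small and lies in higher modes.
\end{remark}

\subsection{The stabilization result and its optimality}

\begin{theorem}\label{linear}
Let $T>0$, assume one of the cases {\rm(I)--(III)}, and let $0<\mu<\kappa<\kappa_*$. Let $F$ be given by \eqref{F}. There is $C>0$ such that, for every $z_0\in X$, the solution \eqref{mild} with $u_n=Fz_n$ satisfies
$$\|z(t)\|_\infty\le Ce^{-\mu t^\beta}\|z_0\|_\infty,\qquad t\ge0 .$$
\end{theorem}

\begin{proof}
Put $M=S+BF$, so that $z_n=M^nz_0$. For $z\in X$, we have $Sz=\sum_{i\ge1,k\ge0}c_{i,k}(z)Sz^i_k$. By \eqref{summable} and $\sum_i\|S\phi_i\|_\infty<\infty$, it follows that
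\begin{equation}\label{MN}
\|Mz\|_\infty\le C\cN(z),\qquad Mz=\sum_{i\ge1,\,k\ge0}c_{i,k}(z)\big(z^i_{k+1}+\alpha_{i,k+1}BE_{i,k+1}\big).
\end{equation}
The trace of $Mz$ is $Fz$, and all the controls $u^i_k$ belong to $U_0$. Evaluation at $x_{i,k+1}$ therefore gives
\begin{equation}\label{shift}
c_{i,k+1}(Mz)=c_{i,k}(z),\qquad i\ge1,\ k\ge0 .
\end{equation}
Inserting this in \eqref{MN}, we get
\begin{equation}\label{res}
RMz=\sum_{i,k\ge1}(Mz)(x_{i,k})\,BE_{i,k}.
\end{equation}

We claim that
\begin{equation}\label{triangle}
c_{i,k}(z_n)=0\quad\text{whenever }i+k\le n .
\end{equation}
There is nothing to prove for $n=0$. Suppose that the claim holds for $n$. By \eqref{shift}, it holds for $n+1$ when $k\ge1$. Then the sum \eqref{res} for $Rz_{n+1}$ contains only terms with $i+k>n+1$. By \eqref{slots}, $Rz_{n+1}$ is orthogonal to $\phi_1,\dots,\phi_{n+1}$, which is the claim for $k=0$.

From \eqref{slots}, \eqref{res} and \eqref{triangle}, for $n\ge1$,
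$$\|Rz_n\|\le\|M\|^n\|z_0\|_\infty\sum_{i+k>n}e^{-(i+k)^4}\le Ce^{-n^4/2}\|z_0\|_\infty .$$
By \eqref{shift} and \eqref{alpha}, the quantity $\alpha_{i,k}|c_{i,k}(z_n)|$ is at most $\rho_n\cN(z_0)$ if $k\ge n$, and at most $\rho_k\|Rz_{n-k}\|$ if $k<n$. Hence
$$\|z_{n+1}\|_\infty\le C\cN(z_n)\le C\max_{0\le l\le n}\rho_{n-l}\,e^{-l^4/2}\,\|z_0\|_\infty .$$
Let $\mu<\mu_1<\kappa$. By \eqref{convex} and $\beta\le3$,
$$\mu_1(nT)^\beta\le\kappa((n-l)T)^\beta+Cl^\beta\le\kappa((n-l)T)^\beta+l^4/2+C .$$
Thus $\|z_{n+1}\|_\infty\le Ce^{-\mu_1(nT)^\beta}\|z_0\|_\infty$. Finally, $\|z(nT+t)\|_\infty\le C\|z_n\|_\infty$ for $0\le t\le T$, and the delay is absorbed because $\mu<\mu_1$.
\end{proof}

The next result gives two limits on the decay. Its first part applies to all sampled-data controls, however they are generated.

\begin{theorem}\label{lower}
{\rm(a)} Let $\Omega$ be a ball of diameter $L$, let $a$ be constant, and let $z_0=\phi_1$. If some controls $u_n\in L^2(\Gamma_1)$ give $\|z_n\|\le Ce^{-\mu(nT)^3}$ for all $n$, then $\mu\le4\pi^2/(3L^2T^2)$.

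{\rm(b)} For any $\Omega$ and $a$, if $F':X\to U$ is linear, bounded and of finite rank, then
$$\|(S+BF')^n\|_{X\to X}\ge ce^{-Cn^{1+2/d}},\qquad n\ge1 .$$
\end{theorem}

\begin{proof}
(a) We may assume $\mu>0$. Let $\varphi_1=\phi_1,\varphi_2,\dots$ be the normalized radial eigenfunctions, with eigenvalues $\Lambda_j$. The asymptotics of the zeros of Bessel functions give $\Lambda_j\sim(2\pi j/L)^2$. Each $\dn\varphi_j$ is a nonzero constant. With $\bar u_n=\int_{\Gamma_1}u_n$, \eqref{green} therefore gives
$$\langle z_{n+1},\varphi_j\rangle=e^{-T\Lambda_j}\langle z_n,\varphi_j\rangle-d_j\bar u_n,\qquad d_j\ne0 .$$
Taking $j=1$, we see that $|\bar u_n|\le Ce^{-\mu(nT)^3}$. So $G(\zeta)=\sum\bar u_n\zeta^n$ is entire, and for $\lambda>0$,
$$\log\max_{|\zeta|=e^{T\lambda}}|G(\zeta)|\le\sup_{t\ge0}\big((\lambda+1)t-\mu t^3\big)+C=\frac{2(\lambda+1)^{3/2}}{3\sqrt{3\mu}}+C .$$
Since $e^{nT\Lambda_j}\langle z_n,\varphi_j\rangle\to0$, the recursion yields $d_je^{T\Lambda_j}G(e^{T\Lambda_j})=\delta_{1j}$. Thus $G$ is not identically zero, and it vanishes at $e^{T\Lambda_j}$ for all $j\ge2$. By Jensen's formula, the logarithm above is at least
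$$T\sum_{j\ge2}(\lambda-\Lambda_j)_+-C=\Big(\frac{TL}{3\pi}+o(1)\Big)\lambda^{3/2}.$$
Letting $\lambda\to\infty$ proves (a).

(b) Let $m$ be the rank of $F'$. There is $z_0\in\mathrm{span}\{\phi_1,\dots,\phi_{mn+1}\}$ with $\|z_0\|=1$ and $F'S^kz_0=0$ for $0\le k<n$. Then $(S+BF')^nz_0=S^nz_0$, whose $L^2$ norm is at least $e^{-nT\lambda_{mn+1}}$. Since $\|z_0\|_\infty\le Cn^r$, the result follows from \eqref{weyl}.
\end{proof}

\begin{remark}
A ball with constant $a$ satisfies (A). In that setting, Theorems \ref{linear} and \ref{lower} show that the best exponent is $3$ for every $\Gamma_1$. When $\Gamma_1=\partial\Omega$, the supremum of the attainable constants is exactly $4\pi^2/(3L^2T^2)$.
\end{remark}

\section{Stabilization of the nonlinear equation}

Put $g(x,z)=f(x,y_e+z)-f(x,y_e)-a(x)z$. We assume that, for some $p>1$,
$$(H_1)\qquad|g(x,z)|\le C|z|^p\quad\text{for }x\in\bar\Omega,\ |z|\le1 .$$
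This holds with $p=2$ if $f_y$ is locally Lipschitz in $y$, uniformly in $x$. For initial data in $H^s(\Omega)$, $0\le s<1/2$, we also use
$$(H_2)\qquad|g(x,z)|\le C|z|^P\quad\text{for }x\in\bar\Omega,\ |z|\ge1,\quad\text{where }1<P<1+\frac4{d-2s}.$$
For $s=1/2-\varepsilon$, both conditions follow from the hypothesis of \cite{Liu}, when the exponents in that hypothesis exceed one, as the proof there requires.

\begin{theorem}\label{main}
Let $d\ge2$ and $T>0$. Assume $(H_1)$ and one of the cases {\rm(I)--(III)}. Let $0<\kappa<\kappa_*$, let $F$ be given by \eqref{F}, and let
$$0<\mu<\kappa\big(1-p^{-1/(\beta-1)}\big)^{\beta-1}.$$

{\rm(a)} There are $C,\delta>0$ such that, for every $y_0\in C(\bar\Omega)$ with $\|y_0-y_e\|_\infty\le\delta$, the closed-loop system \eqref{eq}--\eqref{law} has a unique bounded solution on $[0,\infty)$, and
$$\|y(t)-y_e\|_\infty\le Ce^{-\mu t^\beta}\|y_0-y_e\|_\infty,\qquad t\ge0 .$$

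{\rm(b)} Let $0\le s<1/2$ and assume also $(H_2)$. Take $u=y_e$ on $(0,T]$, and use \eqref{law} for $t>T$. There are $C,\delta>0$ such that, for every $y_0\in H^s(\Omega)$ with $\|y_0-y_e\|_{H^s}\le\delta$, the closed-loop system has a solution on $[0,\infty)$ with
$$\|y(t)-y_e\|_{H^s}\le Ce^{-\mu t^\beta}\|y_0-y_e\|_{H^s},\qquad t\ge0 .$$
\end{theorem}

\begin{proof}
Put $z=y-y_e$ and $z_n=z(nT)$. The proof has three steps.

{\bf Step 1. One sampling interval.} Let $z_n\in X$. We have to solve
\begin{equation}\label{duhamel}
z(nT+t)=e^{-tA}z_n+B(t)Fz_n+\int_0^te^{-(t-\tau)A}g(\cdot,z(nT+\tau))\,d\tau,\qquad0<t\le T .
\end{equation}
The sum of the first two terms is bounded by $C_3\|z_n\|_\infty$. Since $f_y$ is continuous, the Lipschitz constant of $g(x,\cdot)$ on $[-\eta,\eta]$ tends to zero with $\eta$, uniformly in $x$. For small $\|z_n\|_\infty$, the right-hand side of \eqref{duhamel} is therefore a contraction of the ball of radius $2C_3\|z_n\|_\infty$ in $L^\infty((0,T)\times\Omega)$. Its fixed point is the only bounded solution, by Gronwall's inequality. The integral term is continuous on $\bar\Omega$, and $(H_1)$ gives
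\begin{equation}\label{step}
z_{n+1}=Mz_n+r_n,\qquad r_n\in X,\qquad\|r_n\|_\infty\le C\|z_n\|_\infty^p .
\end{equation}

{\bf Step 2. The decay for continuous data.} Put $\vartheta=p^{-1/(\beta-1)}$, so that $\vartheta^{1-\beta}=p$. By the condition on $\mu$, we can choose $\mu_1>\mu$ and $\kappa_2$ such that
$$\kappa_1:=\mu_1(1-\vartheta)^{1-\beta}<\kappa_2<\kappa .$$
Inequality \eqref{convex} then reads
\begin{equation}\label{split}
\mu_1(nT)^\beta\le p\mu_1(kT)^\beta+\kappa_1((n-k)T)^\beta,\qquad0\le k\le n .
\end{equation}
By Theorem \ref{linear}, $\|M^n\|\le C_4e^{-\kappa_2(nT)^\beta}$ for some $C_4\ge1$. We prove by induction that, if $\delta$ is small,
\begin{equation}\label{induction}
\|z_n\|_\infty\le2C_4e^{-\mu_1(nT)^\beta}\|z_0\|_\infty .
\end{equation}
Suppose that this holds for all indices smaller than $n$. Then Step 1 applies on the first $n$ intervals, and $z_n=M^nz_0+\sum_{k<n}M^{n-1-k}r_k$. By \eqref{step} and \eqref{split},
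$$e^{\mu_1(nT)^\beta}\|z_n\|_\infty\le C_4\|z_0\|_\infty+C\|z_0\|_\infty^p\sum_{l\ge1}e^{\kappa_1(lT)^\beta-\kappa_2((l-1)T)^\beta}.$$
The series converges because $\kappa_1<\kappa_2$. Since $p>1$, \eqref{induction} follows for a $\delta$ independent of $n$. Together with the bound of Step 1 between sampling times, this proves (a).

{\bf Step 3. Data in $H^s(\Omega)$.} On the first interval we use weighted norms of the kind introduced by Weissler \cite{We}. Put
$$q=\frac{2d}{d-2s},\qquad\sigma=\frac d{2q},\qquad b=(P-1)\sigma,\qquad\eta=\|z_0\|_{H^s}.$$
Then $H^s(\Omega)\subset L^q(\Omega)$, and $b<1$ by $(H_2)$. Let $\mathcal K$ be the closed convex set of those $z\in L^1(0,T;L^q(\Omega))$ for which
$$\|z(t)\|_{L^q}+t^\sigma\|z(t)\|_\infty\le2C_5\eta\quad\text{for a.e. }t .$$
Here $C_5$ is chosen so that $e^{-tA}z_0$ satisfies this bound with $C_5\eta$. For $z\in\mathcal K$ and $\eta\le1$, the hypotheses give
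\begin{equation}\label{gbound}
|g(\cdot,z(t))|\le C\eta^{p_0-1}t^{-b}|z(t)|,\qquad p_0=\min\{p,P\}.
\end{equation}
Let $J(t)=\int_0^te^{-(t-\tau)A}g(\cdot,z(\tau))\,d\tau$. By \eqref{smooth} and \eqref{gbound}, $\|J(t)\|_{L^q}\le C\eta^{p_0}$ and
$$\|J(t)\|_\infty\le C\eta^{p_0}\Big(\int_0^{t/2}(t-\tau)^{-\sigma}\tau^{-b}d\tau+\int_{t/2}^t\tau^{-b-\sigma}d\tau\Big)\le C\eta^{p_0}t^{-\sigma}.$$
For small $\eta$, the map $z\mapsto e^{-tA}z_0+J$ thus sends $\mathcal K$ into itself. It is continuous, by \eqref{gbound} and dominated convergence. Its range is relatively compact, since convolution with the compact analytic semigroup $e^{-tA}$ is a compact operator on $L^1(0,T;L^q(\Omega))$. Schauder's theorem gives a solution on $[0,T]$. This solution is bounded on $[T/2,T]$, so $z_1\in X$ and $\|z_1\|_\infty\le C\eta$.

Next we estimate the $H^s$ norm. We have $|g(x,z)|\le C(|z|+|z|^P)$. If $2P\le q$, this gives $\|g(\cdot,z(t))\|\le C\eta$. Otherwise we interpolate $L^{2P}$ between $L^q$ and $L^\infty$, and use $\frac d2(\frac Pq-\frac12)=b-\frac s2$. In both cases,
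$$\|g(\cdot,z(t))\|\le C\eta\,t^{-(b-s/2)_+}.$$
Since $s/2+(b-s/2)_+<1$, \eqref{smooth} gives, for $0\le t\le T$,
$$\|z(t)\|_{H^s}\le C\eta\Big(1+\int_0^t(t-\tau)^{-s/2}\tau^{-(b-s/2)_+}d\tau\Big)\le C\eta .$$

From time $T$ on, Step 2 applies with initial value $z_1$. It gives $\|z_n\|_\infty\le C\eta e^{-\mu_1((n-1)T)^\beta}$ for $n\ge1$. By \eqref{smooth}, \eqref{Bbound} and \eqref{duhamel}, for $n\ge1$ and $0\le t\le T$,
$$\|z_{n+1}\|_{H^s}\le C\|z_n\|_\infty,\qquad\|z(nT+t)\|_{H^s}\le C\big(\|z_n\|_{H^s}+\|z_n\|_\infty\big).$$
Since $\mu<\mu_1$, this proves (b).
\end{proof}

\begin{remark}
Part (b) asserts existence only, since $(H_2)$ does not control differences of $g$. If also $|f_y(x,y)|\le C(1+|y|^{P-1})$, then two solutions in $\mathcal K$ satisfy $\|(z-\tilde z)(t)\|_{L^q}\le C\int_0^t\tau^{-b}\|(z-\tilde z)(\tau)\|_{L^q}d\tau$, and so they coincide. The exponent $3$ in Theorem \ref{main} cannot be raised in general, by Theorem \ref{lower}(a) with $f$ linear. We do not claim that the factor depending on $p$ is optimal.
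\end{remark}

\begin{remark}
Finite-dimensional controllers with a prescribed exponential rate $\lambda\ge1$, as in \cite{Liu}, are obtained by truncating \eqref{F}. By Theorem \ref{linear}, the norm $\sup_ne^{(\lambda+1)nT}\|M^nz\|_\infty$ lies between $\|z\|_\infty$ and $K_\lambda\|z\|_\infty$, where
$$K_\lambda=\exp\big(C\lambda^{\beta/(\beta-1)}\big).$$
In this norm, $M$ has operator norm at most $e^{-(\lambda+1)T}$. Replace $F$ by a sufficiently long partial sum of \eqref{F}, and take the data small enough. The truncation error and the remainder in \eqref{step} then add up to at most $K_\lambda^{-1}(e^{-\lambda T}-e^{-(\lambda+1)T})\|z_n\|_\infty$. Consequently, $\|z_n\|_\infty\le K_\lambda e^{-\lambda nT}\|z_0\|_\infty$.
\end{remark}

\end{document}
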